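\documentclass[11pt, a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\title[Almost everywhere convergence in the Moment Problem]{Almost everywhere convergence in the Moment Problem first fails in codimension $4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the pointwise behaviour of alternating projections between the positive cone of an $L^2$ space and a closed affine subspace of finite codimension $N$ which meets the cone. For every $N\geq 4$ we construct a linear subspace of $L^2[0,1]$ for which the iterates always converge in norm and yet, for a residual set of starting points, are unbounded on a set of positive measure, together with their Ces\`aro means. The functions defining the subspace can be taken disjoint outside a set of arbitrarily small measure. The codimension is optimal: almost everywhere convergence always holds if $N\leq 3$, and also if $N=4$ and the subspace does not contain the origin.
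\end{abstract}
\maketitle

\section{Introduction}
Let $A$ and $B$ be two closed convex subsets of a Hilbert space $X$ with $A\cap B\neq\emptyset$. The simplest way to look for a common point is to fix $b^0\in X$ and to form the {\em alternating projection sequences}
\[
a^{n+1}\coloneqq P_A(b^n),\qquad b^{n+1}\coloneqq P_B(a^{n+1}).
\]
They converge in norm when both sets are linear subspaces (von Neumann \cite{VonNeumann49}), and they converge weakly in general (Bregman \cite{Bregman65}). Hundal \cite{Hundal04} showed that the convergence may be only weak; simpler examples are due to Kopeck\'a \cite{Kopecka08} and, recently, to Bauschke and Tung \cite{BauschkeTung26}, who also treat the Ces\`aro means. When $X$ is a space of functions, one also wants to know whether the iterates converge at almost every point. This is true for two conditional expectations acting on $L^2$ (Burkholder and Chow \cite{BurkholderChow61}), while for nonlinear nonexpansive operators even the pointwise ergodic theorem fails (Krengel \cite{Krengel87}).

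In the {\em moment problem}, $X$ is a Hilbert lattice, $B$ is its positive cone, and $A$ is defined by finitely many independent equations $\langle x,v_i\rangle=\bar y_i$, $i=1,\ldots,N$. Bauschke and Borwein \cite[Section 5]{BauschkeBorwein93} proved norm convergence for $N=1$ and, for any $N$, under additional hypotheses, one of which is
\begin{equation}\label{eqBB}
\spa\{v_1,\ldots,v_N\}\cap B=\{0\}.
\end{equation}
They conjectured that no such hypothesis is needed; see \cite{BorweinSimsTam15} and \cite[Section 4]{BDDM25}. Battistoni and Miglierina \cite{BM24} obtained norm convergence for $\bar y=0$ in two further situations:
\begin{itemize}
\item the vectors $v_i$ are pairwise disjoint, in an arbitrary Hilbert lattice;
\item $X=\ell^2(\N)$, the $v_i$ are orthogonal, $v_1,\ldots,v_{N-1}\in B$, and $v_N$ has eventually constant sign and shares finitely many coordinates with the other vectors.
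\end{itemize}
Their proof of the second result rests on monotonicity and on pointwise convergence, which in $\ell^2(\N)$ follows from weak convergence. Their closing remark proposes to allow larger overlaps of the supports and to pass to general Hilbert lattices, that is, to spaces $L^2(Y,\mu)$. There, pointwise convergence follows neither from weak nor from norm convergence, and we know of no earlier study of it for the moment problem.

In this note we determine exactly in which codimensions it survives. Our main result is that, for every $N\geq 4$, there is a linear subspace of codimension $N$ in $L^2[0,1]$ such that the iterates tend to $0$ in norm from every starting point, whereas for a residual set of starting points
\[
\limsup_{n\to\infty}\frac{b^1(t)+\cdots+b^n(t)}{n}=+\infty
\]
on a set of positive measure. An overlap of arbitrarily small measure between otherwise disjoint functions is enough for this. In the opposite direction, for any measure space and any feasible problem, we prove almost everywhere convergence when $N\leq 3$, and when $N=4$ and $\bar y\neq 0$. Both bounds are sharp. Since our examples converge in norm, they do not contradict the conjecture of Bauschke and Borwein. They show that the pointwise and order-theoretic part of the picture in \cite{BM24} cannot be extended.

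Two ideas in the construction have earlier sources. Moving a vector a long way by many small steps, with almost no loss of norm, is the principle of \cite{Hundal04}. Imitating a chain of nested sets by a small perturbation of one subspace is inspired by Kopeck\'a and Paszkiewicz \cite{KopeckaPaszkiewicz17}. Here the cone is prescribed and only four equations are available; moreover, the mass has to come back to the same points infinitely often.

Section 2 fixes the notation and collects some elementary estimates. Section 3 contains the counterexample. In Section 4 we prove the convergence results and deduce that, for linear subspaces of codimension $N\geq 4$ in $L^2[0,1]$, condition \eqref{eqBB} is exactly the condition under which almost everywhere convergence holds and is stable under small perturbations.

\section{Preliminary notions}
\subsection{Moments and supports}
Every Hilbert lattice is lattice isometric to a real space $X=L^2(Y,\mu)$ \cite[Cor.~2.7.5]{MeyerNieberg91}, so we work in such a space, with $B\coloneqq X^+$ and $P_B(x)=x^+$. The {\em support} of $f\in X$ is the set $\{f\neq 0\}$, defined up to null sets. Two functions are {\em disjoint} if their supports meet in a null set. A function is {\em simple} if it takes finitely many values.

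We regard a linearly independent family $v=(v_1,\ldots,v_N)\in X^N$ as a map $Y\to\R^N$, and we put
\[
M_vx\coloneqq\int_Y x\,v\,d\mu\in\R^N,\qquad A\coloneqq M_v^{-1}(\bar y).
\]
The scalar product and the norm of $\R^N$ are denoted by a dot and by $|\cdot|$.

\subsection{Results on alternating projections}
We use the following classical facts; see \cite{Bregman65,BauschkeBorwein93}.

\begin{prop}\label{PropWeak}
If $A\cap B\neq\emptyset$, then $\{a^n\}$ and $\{b^n\}$ converge weakly to the same point of $A\cap B$, and $\|b^n-z\|$ is non-increasing for every $z\in A\cap B$.
\end{prop}

The differences $a^{n+1}-b^n$ lie in the finite-dimensional space $\spa\{v_1,\ldots,v_N\}$ and tend weakly to $0$, so they tend to $0$ in norm and almost everywhere. Hence it is enough to study $\{b^n\}$.

\subsection{Dependence on the constraints}
Let $\bar y=0$, let $P_v$ be the orthogonal projection onto $\ker M_v$, and define
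\[
T_vx\coloneqq (P_vx)^+,\qquad \sigma_v^nx\coloneqq\frac1n\sum_{k=1}^nT_v^kx,\qquad F_v\coloneqq\ker M_v\cap B.
\]
Thus $b^n=T_v^nb^0$. The map $T_v$ is nonexpansive and positively homogeneous, and $T_v0=0$.

\begin{lem}\label{LemBasic}
Let $x\in X$, and let $v,w\in X^N$ be linearly independent families.
\begin{itemize}
\item[a)] For every $z\in F_v$, the sequence $\langle T_v^nx,z\rangle$, $n\geq0$, is non-decreasing.
\item[b)] The map $v\mapsto P_v$ is locally Lipschitz, and
\[
\|T_w^nx-T_v^nx\|\leq\|P_w-P_v\|\sum_{k=0}^{n-1}\|T_v^kx\|.
\]
In particular, $T_v^nx$ and $\sigma^n_vx$ are continuous in $(v,x)$ for each $n$.
\item[c)] If $v$ and $x$ are simple and $F_v=\{0\}$, then $\sum_{k}\|T_v^kx\|<\infty$.
\end{itemize}
\end{lem}

\begin{proof}
For a), note that $\langle T_vx,z\rangle\geq\langle P_vx,z\rangle=\langle x,z\rangle$. For b), use the formula $P_v=I-M_v^*(M_vM_v^*)^{-1}M_v$ and iterate the inequality $\|T_wf-T_vg\|\leq\|f-g\|+\|P_w-P_v\|\,\|g\|$.

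For c), take a finite partition on whose cells $v$ and $x$ are constant. The elements of $X$ which are constant on the cells form a finite-dimensional space invariant under $T_v$. The equality $\|T_vf\|=\|f\|$ forces $P_vf=f$ and $f\geq0$, hence $f=0$. By compactness and homogeneity, $\|T_vf\|\leq\kappa\|f\|$ on this space for some $\kappa<1$.
\end{proof}

\section{Main result: pointwise divergence in codimension at least $4$}
In this section $X=L^2[0,1]$, $\mu$ is the Lebesgue measure and $\bar y=0$.

\begin{thm}\label{ThmMain}
Let $N\geq4$, let $E,G\subset[0,1]$ be disjoint sets of positive measure, and let $v^*\colon[0,1]\to\R^N$ be a simple function with $v_N^*>0$. There is a linearly independent family $v\in X^N$, with $v=v^*$ outside $E\cup G$ and $|v_i|\leq1$ on $E\cup G$ for all $i$, such that the following hold for $A\coloneqq(\spa\{v_1,\ldots,v_N\})^\perp$.
\begin{itemize}
\item[1)] From every starting point, the alternating projection sequences converge in norm to $0$.
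\item[2)] The set of starting points $x$ such that
\begin{equation}\label{eqDiv}
\limsup_{n\to\infty}\,(\sigma_v^nx)(t)=+\infty\quad\text{for almost every }t\in E
\end{equation}
is residual in $X$, and it contains a function $x\geq1$.
\end{itemize}
Moreover, on $E$ one has $v=(1,s,s^2,0,\ldots,0)$ for a measurable function $s\colon E\to[0,1]$.
\end{thm}

Before the proof, we compare this statement with the disjoint case.

\begin{rmk}\label{RmkOverlap}
Split $[0,1]$ into intervals $I_1,\ldots,I_N$ and take $v^*=(\chi_{I_1},\ldots,\chi_{I_{N-1}},1)$. The functions $v_1,\ldots,v_{N-1}$ and $v_N-\sum_{i<N}v_i$ form a basis of $A^\perp$, and they coincide with $\chi_{I_1},\ldots,\chi_{I_N}$ outside $E\cup G$. This set may have arbitrarily small measure. At the other extreme, $\mu(E)$ may be arbitrarily close to $1$. Note also that \eqref{eqDiv} gives $\limsup_n b^n=+\infty$ almost everywhere on $E$. In particular the iterates are not order bounded, so their norm convergence cannot be obtained by monotone or dominated convergence of the whole sequence.
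\end{rmk}

We use a category argument. Put $\omega(s)\coloneqq(1,s,s^2,0,\ldots,0)\in\R^N$; since $N\geq4$, the last component is zero. Let $\cV$ be the set of linearly independent families $v\in X^N$ such that
\begin{itemize}
\item $v=\omega(s)$ on $E$, for some measurable $s\colon E\to[0,1]$;
\item $v_N\geq0$ and $|v_i|\leq1$ for all $i$ on $G$;
\item $v=v^*$ outside $E\cup G$.
\end{itemize}
This is a non-empty, relatively open subset of a closed subset of $X^N$, hence a Polish space. Let $\cX$ be either $X$ or the closed set $\{x\in X\colon x\geq1\}$.

We call $(v,x)\in\cV\times\cX$ {\em elementary} if $v$ and $x$ are simple, $s<1$ on $E$, and $v_N>0$ on $G$. Every pair is a limit of elementary pairs; if $s$ is already simple and smaller than $1$ on a subset of $E$, it can be left unchanged there. For an elementary pair we have $F_v=\{0\}$: the last equation forces $z\in F_v$ to vanish outside $E$, and then the first one forces it to vanish on $E$.

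For a set $R\subseteq E$ of positive measure and an integer $p\geq2$, define
\[
U(R,p)\coloneqq\Big\{(v,x)\in\cV\times\cX\colon\ \mu\big\{t\in R\colon\sup_n\,(\sigma_v^nx)(t)>p\big\}>\Big(1-\frac1p\Big)\mu(R)\Big\}.
\]
This set is open. Indeed, if the inequality holds at a pair, it already holds there with a maximum over finitely many $n$. This maximum is a continuous $X$-valued function of $(v,x)$, and $f\mapsto\mu\{t\in R\colon f(t)>p\}$ is lower semicontinuous on $X$.

The next proposition is the core of the proof. We add to the starting point a tall bump of small norm, and we perturb the constraints so that the bump travels across $R$ with almost no loss. The first three equations push the bump forward. The last one switches off, one after the other, the auxiliary sets on which those equations are balanced.

\begin{prop}\label{PropSweep}
Let $(v,x)$ be elementary, let $R\subseteq E$ be a set of positive measure on which $s$ is constant, and let $p\geq2$. Every neighbourhood of $(v,x)$ contains an elementary pair $(\tilde v,\tilde x)\in U(R,p)$ such that $\tilde v=v$ on $E\setminus R$.
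\end{prop}

\begin{proof}
Since $U(R,p)$ is open, it suffices to find a pair with these properties which is not necessarily elementary, and then to approximate it. Let $s_0<1$ be the value of $s$ on $R$.

We use three parameters, chosen in this order: a large number $\Theta\geq1$, a large integer $K$, and a small number $\delta>0$. The constants $C_1,C_2,\ldots$ depend only on $(v,x)$. The symbol $o(1)$ refers to $K\to\infty$ and is uniform in all the other parameters and indices. Put
\[
L\coloneqq K+\sqrt K,\quad m\coloneqq\frac{\mu(R)}{L},\quad h\coloneqq K^{-2},\quad J\coloneqq K^3,\quad r\coloneqq e^h,\quad\gamma\coloneqq1-2h^2,
\]
and, for $0\leq j\leq J$,
\[
\lambda_j\coloneqq e^{-jh},\qquad\varepsilon_j\coloneqq e^{-L}/\lambda_j\leq e^{-\sqrt K}.
\]
We take $K$ so large that $2m\leq\mu(G)$. We take $\delta$ smaller than $m$, than $1-s_0$, and than the distance from $s_0$ to every other value of $s$, and such that
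\begin{equation}\label{eqDelta}
(J+1)\sqrt\delta\,(\|x\|+\Theta)\leq m.
\end{equation}

\smallskip
\noindent\emph{Step 1: a travelling bump.}
The function $\tau(t)\coloneqq\mu(R\cap[0,t])/m$ carries $\mu|_R$ to $m$ times the Lebesgue measure of $[0,L]$. Define on $E$
\[
\tilde s\coloneqq\begin{cases}s_0+\delta e^{-\tau}&\text{on }R,\\ s&\text{on }E\setminus R,\end{cases}\qquad u\coloneqq\frac{\tilde s-s_0}{\delta}.
\]
Then $u=e^{-\tau}$ on $R$, while $u\notin(0,1)$ on $E\setminus R$. Consider the following functions, extended by zero outside $E$:
\[
q_j\coloneqq\frac{u}{\lambda_j}\Big(1-\frac{u}{\lambda_j}\Big),\qquad\xi_j\coloneqq q_j^+,\qquad\phi_j\coloneqq q_{j+1}-\gamma q_j.
\]
Each $\xi_j$ vanishes outside $R$. For continuous $g$, the substitution $\zeta=e^{-\tau}/\lambda_j$ gives
\begin{equation}\label{eqSubst}
\int_R g(u/\lambda_j)\,\xi_j\,d\mu=m\int_{\varepsilon_j}^1g(\zeta)(1-\zeta)\,d\zeta.
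\end{equation}
In particular,
\[
\alpha_j\coloneqq\frac1m\int\xi_j\,d\mu=\frac{(1-\varepsilon_j)^2}{2},\qquad\|\xi_j\|^2=m\Big(\frac1{12}+o(1)\Big).
\]
We claim that, for $K$ large and $0\leq j<J$,
\begin{equation}\label{eqWave}
\xi_{j+1}-\gamma\xi_j\geq\phi_j,\qquad\alpha_{j+1}\geq\gamma\alpha_j,\qquad\langle\phi_j,\xi_i\rangle\geq0\quad\text{for }j\leq i\leq J.
\end{equation}
The first inequality is equivalent to $q_{j+1}^-\geq\gamma q_j^-$. It holds because $u/\lambda_{j+1}=ru/\lambda_j$ and the negative part of $\zeta(1-\zeta)$ does not decrease when the real number $\zeta$ is multiplied by $r>1$. The second one holds because $\varepsilon_{j+1}=o(h^2)$. For the third one, write
\[
\phi_j=(r-\gamma)\frac{u}{\lambda_j}-(r^2-\gamma)\Big(\frac{u}{\lambda_j}\Big)^2\quad\text{on }E,
\]
and let $\theta\coloneqq\lambda_i/\lambda_j\leq1$. By \eqref{eqSubst},
\begin{align*}
\langle\phi_j,\xi_i\rangle&=m\theta\Big[(r-\gamma)\int_{\varepsilon_i}^1\zeta(1-\zeta)\,d\zeta-\theta(r^2-\gamma)\int_{\varepsilon_i}^1\zeta^2(1-\zeta)\,d\zeta\Big]\\
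&\geq m\theta\Big[(r-\gamma)\Big(\frac16-\frac{\varepsilon_i^2}{2}\Big)-\frac{r^2-\gamma}{12}\Big]
=\frac{m\theta}{12}\Big[2h^2-(r-1)^2-6(r-\gamma)\varepsilon_i^2\Big].
\end{align*}
The last bracket equals $h^2(1+o(1))$, and the claim follows.

\smallskip
\noindent\emph{Step 2: the perturbed constraints.}
Choose pairwise disjoint sets $H,H_0,\ldots,H_J\subset G$ with $\mu(H)=m$ and $\mu(H_j)=m/(J+1)$, and put
\[
d_j\coloneqq\frac1{\mu(H_j)}\int_R\xi_j\,\big(\omega(\tilde s)-\omega(s_0)\big)\,d\mu\in\R^N.
\]
The last component of $d_j$ is zero. All its components have modulus at most $(J+1)\delta$, which is at most $\sqrt\delta$ by \eqref{eqDelta}. Define
\[
w^0\coloneqq\begin{cases}\omega(\tilde s)&\text{on }E,\\-\omega(s_0)&\text{on }H,\\-d_j/\sqrt\delta&\text{on }H_j,\quad0\leq j\leq J,\\v&\text{elsewhere.}\end{cases}
\]
For $0\leq j\leq J$, we say that $w$ has {\em level $j$} if it is obtained from $w^0$ by replacing the last component, on each of the sets $H_0,\ldots,H_{j-1}$, with a constant in $(0,1]$. The components of $w-v$ are bounded by $2\delta$ on $R$ and by $2$ on a subset of $G$ of measure $2m$, and they vanish elsewhere. Hence, for $K$ large, every $w$ of any level belongs to $\cV$ and satisfies
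\begin{equation}\label{eqClose}
\|w-v\|\leq C_1\sqrt m,\qquad\|P_w-P_v\|\leq C_2\sqrt m.
\end{equation}

Now let
\[
z_j\coloneqq\xi_j+\alpha_j\chi_H+\sqrt\delta\,\chi_{H_j}.
\]
Then $\|z_j\|^2=m\big(\tfrac13+o(1)\big)$ and $\int z_j\,d\mu\leq2m$. If $w$ has level $j$, then
\[
M_wz_j=\int_R\xi_j\,\omega(\tilde s)\,d\mu-m\alpha_j\,\omega(s_0)-\mu(H_j)d_j=0,
\]
so that $z_j\in F_w$. We claim that, if $w$ has level $j<J$, then
\begin{equation}\label{eqKey}
\langle y,z_{j+1}\rangle\geq\gamma\langle y,z_j\rangle-\sqrt\delta\,\|y\|\qquad\text{for every }y\in F_w.
\end{equation}
Indeed, $w_N\geq0$, and $w_N>0$ outside $E\cup H\cup H_j\cup\cdots\cup H_J$. So $y$ vanishes outside this set. On $E$, the function $\phi_j$ is a quadratic polynomial in $\tilde s$ with a root at $s_0$. Thus there is $\ell\in\R^N$ with $\ell\cdot\omega(\tilde s)=\phi_j$ on $E$ and $\ell\cdot\omega(s_0)=0$. By \eqref{eqWave}, we have $\ell\cdot d_i=\langle\phi_j,\xi_i\rangle/\mu(H_i)\geq0$ for $i\geq j$. The equation $\ell\cdot M_wy=0$ therefore reads
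\[
\langle y,\phi_j\rangle=\frac1{\sqrt\delta}\sum_{i=j}^J(\ell\cdot d_i)\int_{H_i}y\,d\mu\geq0.
\]
Again by \eqref{eqWave}, $z_{j+1}-\gamma z_j\geq\phi_j-\sqrt\delta\,\chi_{H_j}$. Since $y\geq0$, this proves \eqref{eqKey}.

\smallskip
\noindent\emph{Step 3: the starting point.}
Let $\tilde x\coloneqq x+\Theta z_0\in\cX$. For $K$ large we have $\|z_0\|\leq\sqrt m\leq1$. If $w$ has any level, nonexpansiveness and Lemma \ref{LemBasic} b) give
\[
\|T_w^n\tilde x\|\leq\Theta\|z_0\|+\|T_v^nx\|+\|P_w-P_v\|\sum_{k=0}^\infty\|T_v^kx\|.
\]
The series converges by Lemma \ref{LemBasic} c). So, by \eqref{eqClose}, for a suitable $C_3$,
\begin{equation}\label{eqUpper}
\limsup_{n\to\infty}\|\sigma_w^n\tilde x\|<\beta\coloneqq\Theta\|z_0\|+C_3\sqrt m.
\end{equation}
With $C_4\coloneqq2\|x\|_\infty+1$, define
\[
c_0\coloneqq\Theta\|z_0\|^2-C_4m,\qquad c_{j+1}\coloneqq\gamma c_j-\sqrt\delta\,\|\tilde x\|.
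\]
Then $\langle\tilde x,z_0\rangle>c_0$. Since $\gamma^J\geq1-2Jh^2=1-2/K$, condition \eqref{eqDelta} yields
\begin{equation}\label{eqLower}
c_j\geq\Big(1-\frac2K\Big)\Theta\|z_0\|^2-(C_4+1)m\qquad\text{for }0\leq j\leq J.
\end{equation}

\smallskip
\noindent\emph{Step 4: raising the level.}
We construct families $w^j$ of level $j$, for $0\leq j\leq J$, and integers $n_0,\ldots,n_{J-1}$, with the following properties:
\begin{itemize}
\item[(i)] the weak limit $y^j$ of $T_{w^j}^n\tilde x$ satisfies $\langle y^j,z_j\rangle>c_j$;
\item[(ii)] $\langle\sigma_{w^j}^{n_i}\tilde x,z_i\rangle>c_i$ and $\|\sigma_{w^j}^{n_i}\tilde x\|<\beta$ for every $i<j$.
\end{itemize}
For $j=0$, property (i) follows from Lemma \ref{LemBasic} a), and (ii) is void. Suppose that $w^j$ has been constructed and that $j<J$. By Proposition \ref{PropWeak}, $y^j\in F_{w^j}$ and $\|y^j\|\leq\|\tilde x\|$. So \eqref{eqKey} gives $\langle y^j,z_{j+1}\rangle>c_{j+1}$. The iterates and their means both converge weakly to $y^j$. In view of \eqref{eqUpper}, we can therefore choose $n_j$ such that
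\begin{equation}\label{eqThree}
\langle\sigma_{w^j}^{n_j}\tilde x,z_j\rangle>c_j,\qquad\|\sigma_{w^j}^{n_j}\tilde x\|<\beta,\qquad\langle T_{w^j}^{n_j}\tilde x,z_{j+1}\rangle>c_{j+1}.
\end{equation}
Let $w^{j+1}$ be obtained from $w^j$ by setting the last component equal to $\eta\in(0,1]$ on $H_j$. By Lemma \ref{LemBasic} b), if $\eta$ is small enough, the finitely many strict inequalities in (ii) and \eqref{eqThree} remain true with $w^{j+1}$ in place of $w^j$. This gives (ii) for $j+1$. Since $z_{j+1}\in F_{w^{j+1}}$, Lemma \ref{LemBasic} a) and the last inequality in \eqref{eqThree} give (i) for $j+1$.

\smallskip
\noindent\emph{Step 5: conclusion.}
Let $\tilde v\coloneqq w^J$ and $f_j\coloneqq\sigma_{\tilde v}^{n_j}\tilde x$ for $j<J$. By (ii), \eqref{eqLower} and the estimate of $\|z_j\|$,
\[
\|f_j-\Theta z_j\|^2\leq\beta^2-2\Theta c_j+\Theta^2\|z_j\|^2\leq m\big(C_5\Theta+\Theta^2o(1)\big).
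\]
Once $\Theta$ is fixed and $K$ is large, the right-hand side is at most $C_6\Theta m$, where $C_6\coloneqq C_5+1$.

For $k=0,\ldots,K-1$, the sets $R_k\coloneqq\{t\in R\colon k+1\leq\tau(t)<k+2\}$ are disjoint and have measure $m$. If $j=kK^2$, then on $R_k$ we have $u/\lambda_j\in(e^{-2},e^{-1}]$, hence $z_j=\xi_j>1/10$. Chebyshev's inequality gives
\[
\mu\{t\in R_k\colon f_j(t)\leq\Theta/20\}\leq\frac{400\,C_6}{\Theta}\,m.
\]
Summing over $k$, we obtain
\[
\mu\Big\{t\in R\colon\sup_n\,(\sigma_{\tilde v}^n\tilde x)(t)>\frac{\Theta}{20}\Big\}\geq\frac KL\Big(1-\frac{400\,C_6}{\Theta}\Big)\mu(R).
\]
Take $\Theta\coloneqq\max\{20p,\,800\,C_6\,p\}$. For all large $K$ the right-hand side exceeds $(1-1/p)\mu(R)$, so $(\tilde v,\tilde x)\in U(R,p)$. Finally, $\tilde v=v$ on $E\setminus R$, and the bounds $\|\tilde v-v\|\leq C_1\sqrt m$ and $\|\tilde x-x\|\leq\Theta\sqrt m$ tend to $0$ as $K\to\infty$.
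\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
We first show that $U(E,p)$ is dense. Let $O\subseteq\cV\times\cX$ be open and non-empty, and choose an elementary pair in $O$. Partition $E$ into sets $E_1,\ldots,E_k$ of positive measure on which $s$ is constant. Apply Proposition \ref{PropSweep} successively to $E_1,\ldots,E_k$, using at the $i$-th step the open neighbourhood
\[
O\cap U(E_1,p)\cap\cdots\cap U(E_{i-1},p).
\]
This is possible because each step leaves $s$ unchanged on the remaining sets. The final pair lies in $O\cap U(E,p)$.

The sets $W_p\coloneqq\{(v,x)\colon\inf_n\|T_v^nx\|<1/p\}$ are open as well. They are dense, since they contain every elementary pair by Lemma \ref{LemBasic} c). Hence
\[
\mathcal G\coloneqq\bigcap_{p\geq2}\big(U(E,p)\cap W_p\big)
\]
is residual in $\cV\times\cX$. Every $(v,x)\in\mathcal G$ satisfies \eqref{eqDiv}, and it satisfies $T_v^nx\to0$ because $\|T_v^nx\|$ is non-increasing.

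By the Kuratowski--Ulam theorem \cite[Theorem 8.41]{Kechris95}, a residual subset of a product of two Polish spaces has residual sections over a residual set of points of the first factor. So there is $v\in\cV$ such that $\{x\colon(v,x)\in\mathcal G\}$ is residual in $\cX$ for both choices of $\cX$. This proves 2). The set $\{x\in X\colon T_v^nx\to0\}$ is then dense, and it is closed because $T_v$ is nonexpansive. This proves 1).
\end{proof}

At the price of changing the measure, both the constraints and the starting point can be made as simple as possible.

\begin{coro}\label{CoroFirstMoments}
There is a compactly supported probability measure $\nu$ on $\R^4$ with the following property. In $L^2(\nu)$, let $A$ be the subspace of codimension $4$ defined by $\int t_if(t)\,d\nu(t)=0$, $i=1,\ldots,4$. Then the alternating projection sequences starting from the constant function $1$ converge in norm to $0$ and are unbounded on a set of positive measure.
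\end{coro}

\begin{proof}
Take $v$ and $x\geq1$ as in Theorem \ref{ThmMain}, with $N=4$. Let $\nu$ be the image of the measure $\|x\|^{-2}x^2\mu$ under the bounded map $v/x$. Then $\Psi f\coloneqq\|x\|^{-1}x\,f(v/x)$ defines a linear isometry of $L^2(\nu)$ into $X$ which preserves positive parts. It sends $t_i$ to $v_i/\|x\|$ and $1$ to $x/\|x\|$. Thus it intertwines the projections, and the iterates in $L^2(\nu)$ satisfy $\Psi b^n=T_v^nx/\|x\|$.
\end{proof}

\section{Sharpness of the example: convergence in low codimension}
We now return to an arbitrary measure space and to an arbitrary right-hand side $\bar y$.

\begin{thm}\label{ThmPositive}
Let $X=L^2(Y,\mu)$, let $v_1,\ldots,v_N\in X$ be linearly independent, and assume that $A=M_v^{-1}(\bar y)$ meets $B$. Let $b^0\in X$ and let $b$ be the weak limit of $\{b^n\}$.
\begin{itemize}
\item[1)] If $N\leq3$, or if $N=4$ and $\bar y\neq0$, then $b^n\to b$ almost everywhere.
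\item[2)] For any $N$, $b^n\to b$ almost everywhere on the set of points which belong to at most two of the supports of $v_1,\ldots,v_N$.
\item[3)] For any $N$, if \eqref{eqBB} holds, then $b^n\to b$ almost everywhere.
\item[4)] For any $N$, $b^n\to b$ in measure on every set of finite measure.
\end{itemize}
\end{thm}

\begin{rmk}
None of the numbers in 1) and 2) can be increased. For $\bar y=0$ this is Theorem \ref{ThmMain}, where each point of $E$ belongs to at most three supports. For $\bar y\neq0$ and $N\geq5$, take the example of codimension $N-1$, extend its functions by zero to $[0,2]$, and add the equation $\int_1^2x\,d\mu=1$. As in \cite[Section 3]{BM24}, the iteration splits along the two disjoint intervals, so it still diverges on $E$.
\end{rmk}

We prepare the proof with three lemmas. In them we assume that $v_1,\ldots,v_N$ are orthonormal and that $b^0\geq0$; this is achieved by a change of basis and by discarding the first iterate. Put $u_n\coloneqq\bar y-M_vb^n\in\R^N$, so that $a^{n+1}=b^n+u_n\cdot v$. We choose finite representatives for which $b^n\geq0$ and
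\begin{equation}\label{eqLindley}
b^{n+1}(t)=\big(b^n(t)+u_n\cdot v(t)\big)^+
\end{equation}
hold at every point. For fixed $t$ this is Lindley's recursion \cite{Lindley52}. As in \cite[Section 3]{BorweinSimsTam15}, we study it through the partial sums $S_n\coloneqq u_0+\cdots+u_{n-1}$. Since
\[
\|b^{n+1}-b\|^2\leq\|a^{n+1}-b\|^2=\|b^n-b\|^2-|u_n|^2,
\]
we have $\sum_n|u_n|^2<\infty$. Finally, consider the convex cone (which may contain lines)
\[
\Gamma\coloneqq M_v(B)+\R\bar y\subseteq\R^N.
\]

\begin{lem}\label{LemCone}
The sequence $b^n(t)$ converges at every point $t$ such that $v(t)\in\Gamma$.
\end{lem}

\begin{proof}
For $w\in\R^N$ let
\[
\rho_k(w)\coloneqq\sup_{n\geq j\geq k}(S_n-S_j)\cdot w\in[0,+\infty].
\]
The set $\mathcal K\coloneqq\{w\colon\rho_k(w)\to0\}$ is a convex cone. We show that it contains $\Gamma$.

By \eqref{eqLindley}, $(S_n-S_j)\cdot v\leq b^n-b^j$ for $n\geq j$. So, for $g\in B$,
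\[
(S_n-S_j)\cdot M_vg\leq\langle b^n-b^j,g\rangle,
\]
and weak convergence gives $M_vg\in\mathcal K$. In particular $\bar y=M_vb\in\mathcal K$. Next,
\[
\|b^{n+1}\|^2\leq\|a^{n+1}\|^2=\|b^n\|^2+2u_n\cdot\bar y-|u_n|^2,
\]
whence $-2(S_n-S_j)\cdot\bar y\leq\|b^j\|^2-\|b^n\|^2$. The sequence $\|b^n\|^2=\|b^n-b\|^2+2\langle b^n,b\rangle-\|b\|^2$ converges by Proposition \ref{PropWeak}, so $-\bar y\in\mathcal K$. Thus $\Gamma\subseteq\mathcal K$.

Induction on $n\geq k$ in \eqref{eqLindley} gives
\[
b^n(t)\leq b^k(t)+\max_{k\leq j\leq n}(S_n-S_j)\cdot v(t)\leq b^k(t)+\rho_k(v(t)).
\]
If $v(t)\in\mathcal K$, it follows that $\limsup_nb^n(t)$ is finite and does not exceed $\liminf_kb^k(t)$.
\end{proof}

\begin{lem}\label{LemPositive}
Let $\ell\in\R^N$ satisfy $\ell\cdot\bar y=0$ and $f\coloneqq\ell\cdot v\geq0$ almost everywhere. Then $\{b^n\}$ converges almost everywhere on $\{f>0\}$.
\end{lem}

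\begin{proof}
By \eqref{eqLindley}, $(b^{n+1})^2\leq(b^n)^2+D_n$, where $D_n\coloneqq2b^n|u_n||v|+|u_n|^2|v|^2\geq0$. We have $\int b^nf\,d\mu=-\ell\cdot u_n$, $f\leq|\ell||v|$ and $\int|v|^2d\mu=N$. Therefore
\[
\int_{\{f>0\}}\frac{f}{|v|}\,D_n\,d\mu\leq(2+N)\,|\ell|\,|u_n|^2.
\]
The right-hand side is summable, so $\sum_nD_n<\infty$ almost everywhere on $\{f>0\}$. At these points, $(b^n)^2+\sum_{k\geq n}D_k$ is non-negative and non-increasing, hence $b^n$ converges.
\end{proof}

\begin{lem}\label{LemPlane}
Let $\pi$ be the orthogonal projection of $\R^N$ onto $\{\bar y\}^\perp$. Let $Z\subseteq Y$ be a measurable set on which $\pi v$ takes its values in a linear subspace $\Pi$ of dimension at most $2$. Then $v(t)\in\Gamma$ for almost every $t\in Z$.
\end{lem}

\begin{proof}
Since $\Gamma+\R\bar y=\Gamma$, a vector $w$ belongs to $\Gamma$ if and only if $\pi w$ does. Let $\Gamma'\coloneqq\Gamma\cap\Pi$. By separation, $\Pi\setminus\overline{\Gamma'}$ is a countable union of open half-spaces of $\Pi$ whose boundaries pass through the origin. Because $\dim\Pi\leq2$, the set $\overline{\Gamma'}\setminus\Gamma'$ is a union of at most two open rays issuing from the origin.

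If the statement fails, one of these half-spaces or rays, say $O$, contains $\pi v(t)$ for all $t$ in a set $Z'\subseteq Z$ of positive measure. The function $g\coloneqq|v|\chi_{Z'}$ belongs to $B$ and is positive on $Z'$. Hence $\pi M_vg=\int_{Z'}|v|\,\pi v\,d\mu\in O$. But $\pi M_vg\in\Gamma'$, and $O\cap\Gamma'=\emptyset$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmPositive}]
By Mazur's lemma, the pointwise limit of $\{b^n\}$ agrees with $b$ almost everywhere on the set where it exists. So in 1)--3) we only need to prove its existence.

If $\Gamma=\R^N$, Lemma \ref{LemCone} gives convergence everywhere. Otherwise the convex cone $\Gamma$ lies in a half-space $\{w\colon\ell\cdot w\geq0\}$ with $\ell\neq0$. Then $\ell\cdot\bar y=0$, and $f\coloneqq\ell\cdot v$ is a non-zero element of $B$. This is excluded by \eqref{eqBB}, which proves 3).

To prove 1), we may assume that such an $\ell$ exists. Lemma \ref{LemPositive} gives convergence almost everywhere on $\{f>0\}$. On $\{f=0\}$, the map $\pi v$ takes its values in $\{\ell,\bar y\}^\perp$. This space has dimension $N-1$ if $\bar y=0$ and $N-2$ if $\bar y\neq0$, so at most $2$ under our hypotheses. Lemmas \ref{LemPlane} and \ref{LemCone} complete the proof of 1).

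The set in 2) is a finite union of sets on each of which $v$ takes its values in a fixed subspace of dimension at most $2$. This property is preserved by a change of basis, so the same two lemmas apply.

Finally, we prove 4). If $Z\subseteq\{b=0\}$ has finite measure, then $\int_Zb^n\,d\mu\to0$ by weak convergence, and $b^n\geq0$. It remains to consider $\{b>0\}$. The linear space
\[
W\coloneqq\{M_vg\colon g\in X,\ |g|\leq cb\text{ for some }c>0\}
\]
is contained in $\Gamma$, because $M_vg=M_v(g+cb)-c\bar y$. If $\ell\in W^\perp$, the choice $g=b\,\operatorname{sgn}(\ell\cdot v)$ gives $\int b\,|\ell\cdot v|\,d\mu=0$. Hence $v\in W$ almost everywhere on $\{b>0\}$, and there Lemma \ref{LemCone} gives almost everywhere convergence.
\end{proof}

Together, the two theorems describe the subspaces for which pointwise convergence is stable.

\begin{coro}\label{CoroStable}
Let $V\subset L^2[0,1]$ be a linear subspace of finite dimension $N\geq4$. The following are equivalent:
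\begin{itemize}
\item[a)] $V\cap B=\{0\}$;
\item[b)] there is $\varepsilon>0$ such that, for every $N$-dimensional subspace $V'$ with $\|P_{V'}-P_V\|<\varepsilon$, the alternating projection sequences for $(V')^\perp$ and $B$ converge almost everywhere from every starting point.
\end{itemize}
\end{coro}

\begin{proof}
If a) holds, the unit sphere of $V$ is compact and has positive distance from $B$. So $V'\cap B=\{0\}$ for all $V'$ close to $V$, and b) follows from Theorem \ref{ThmPositive} 3).

If a) fails, $V$ has a basis whose last element is non-negative. This basis can be approximated in $X^N$ by a simple function $v^*$ with $v_N^*>0$. Apply Theorem \ref{ThmMain} with $\mu(E\cup G)$ small. The resulting family $v$ is as close as we wish to the given basis, so b) fails by Lemma \ref{LemBasic} b).
\end{proof}

\begin{rmk}
For a disjoint family, almost everywhere convergence holds by Theorem \ref{ThmPositive} 2). Such a family fails \eqref{eqBB} precisely when one of its members has constant sign, and this is where the theorem of \cite{BM24} on disjoint vectors goes beyond condition \eqref{eqBB}. By Corollary \ref{CoroStable}, in $L^2[0,1]$ and for $N\geq4$, every family of this kind is a limit of families for which the iterates diverge on a set of positive measure from some starting point. Our construction gives no control on the regularity of the functions $v_i$ on $[0,1]$, and we have not decided whether they can be taken of class $C^\infty$.
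\end{rmk}

\end{document}
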